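# Least Squares over Nonnegative Binary and Ternary Forms: Structure and Subquadratic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex quadratic programs over the cone of polynomials of degree $m$ that are nonnegative on a sphere of fixed dimension $d$. The case $d=2$ covers the positive semi-definite space tensor cone, which has no semidefinite representation for $m\ge 6$. Let $n$ be the number of coefficients. Given a bound on a solution, we solve the least squares problem with $J$ data points to accuracy $\varepsilon$ in $\tilde O(n+J)$ operations for $d=1$, and in $\tilde O(n^{3/2}+J)$ operations for $d=2$. The hidden factors are polylogarithmic in $n/\varepsilon$. For a dense quadratic objective with $O(n)$ linear constraints, normalized in an $L^2$-orthonormal basis, the exponent of $n$ is $\max\{\omega,2.3\}+o(1)$ for every fixed $d$, where $\omega$ is the matrix multiplication exponent. The algorithms are randomized, and operations are counted in exact real arithmetic. The polynomial they return is nonnegative everywhere.

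**Keywords** Convex program · Space tensor · Nonnegative polynomial · Interior point method · Complexity

## 1 Introduction

A symmetric tensor of even order $m$ in three-dimensional space can be identified with a ternary form $x(y)$ of degree $m$, which has $n=\frac12(m+1)(m+2)$ coefficients. The positive semi-definite tensors correspond to the nonnegative forms. They make up a closed convex cone $\mathcal S$. In diffusion magnetic resonance imaging, one measures values $\beta_j$ along unit directions $y^j$ and fits a tensor by solving

$$\min\Big\{\frac1J\sum_{j=1}^J\big(x(y^j)-\beta_j\big)^2 : x\in\mathcal S\Big\}.\tag{1}$$

This is the PSDT model of Qi, Yu and Wu [28]. Qi, Xu, Yuan and Zhang [27] studied convex programs over $\mathcal S$. They proved convergence of polyhedral outer approximations, with an error bound proportional to the mesh width, and asked which interior point algorithms suit this cone.

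Scheiderer [31] has since shown that $\mathcal S$ has no semidefinite representation for $m\ge6$. General cutting plane methods do apply. They use $\tilde O(n^3)$ operations and $\tilde O(n)$ calls to a separation routine [14]. For binary forms, or equivalently trigonometric polynomials in one variable, a semidefinite representation exists. Interior point methods adapted to it take $O(n^3)$ operations per iteration [1, 26, 30]. For linear objectives over sum-of-squares cones, Jiang, Natura and Weinstein [15] obtained a total of $\tilde O(n^{2.87})$. We know of no earlier subquadratic bound for (1) with polylogarithmic dependence on the accuracy, even for binary forms.

In this paper we prove the following bounds for forms in $d+1$ variables, with $d$ fixed. They require a known bound on a solution, and accuracy refers to the normalization in Sect. 2.1.

- The least squares problem can be solved in $\tilde O(n^{\mathsf e(d)}+J)$ operations, where
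$$\mathsf e(d)=\max\{1,\ 5/2-2/d\}.$$
For binary forms this is the size of the input and output, up to logarithms. For space tensors it is $\tilde O(n^{3/2}+J)$, although the normal matrix of (1) has $n^2$ entries.
- A program with an arbitrary convex quadratic objective and $p$ linear constraints can be solved in $\tilde O\big((n+p)^{\max\{\omega,2.3\}+o(1)}\big)$ operations.

The bounds come from the structure found in Sect. 2. On a cell of diameter about $1/m$, a polynomial of degree $m$ is very close to one of logarithmic degree. Nonnegativity therefore splits into $O(n)$ small conditions. The requirement that the pieces come from one global polynomial is a dense linear condition. We show that it couples a box of cells to the other cells with a rank proportional, up to logarithms, to the *boundary* of the box.

Several ingredients are known. Piecewise approximations of logarithmic degree are used for root finding in [23]. The Christoffel–Darboux formula is the basis of the fast spherical filter [13]. Our matrix format and its solver are of the type in [6, 22]. Section 3 adapts the robust interior point method [8, 18, 19] and its versions for small treewidth [11, 12] and small separators [10]. Sampled barriers appear in [3]. We give full proofs in Sect. 3, because our matrix is dense, our blocks have growing dimension, and our barriers are only estimated.

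An *operation* is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, or the drawing of a random number. Constants may depend on $d$. The notation $\tilde O$ hides a fixed power of $\log((n+p)/\varepsilon)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm of a function, and $\|h\|_\Sigma=(h^\top\Sigma h)^{1/2}$.

## 2 Structure of the Problem

### 2.1 Two Assumptions

Let $\Omega$ be the unit sphere in $\mathbb R^{d+1}$, with its uniform probability measure. We work with all polynomials of degree at most $m$ on $\Omega$, and return to forms in Sect. 4. Such a polynomial is identified with its coefficient vector $x\in\mathbb R^n$ in the standard orthonormal basis of spherical harmonics [9]. We write $x(y)=x^\top\psi(y)$. Then $n=\Theta(m^d)$ and $\|\psi(y)\|^2=n$, so $\|x\|\le\|x\|_\infty\le\sqrt n\,\|x\|$.

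A *mask constraint* requires $x(y)\le\beta$, or $-x(y)\le\beta$, for all $y$ in a given spherical cap. For $d=1$ these are the band constraints of filter design. We consider

$$f^*=\min\{f(x): 0\le x(y)\le1\ \ \forall y\in\Omega,\ \ Bx\le b,\ \ x\text{ satisfies the mask constraints}\},\tag{2}$$

where $B$ has $p$ rows. The upper bound $1$ represents the known bound on a solution, after scaling.

**Assumption A** Problem (2) is feasible. The number of mask constraints is $O(1)$. The rows of $B$ have norm at most $1$, and all right-hand sides lie in $[-1,1]$.

**Assumption B** One of the following holds, with $\|c\|\le1$.

(B1) *Least squares case.* We have $p=O(1)$ and
$$f(x)=c^\top x+q_0\|x\|^2+\sum_{j=1}^Jq_j\big(x(y^j)-\beta_j\big)^2,$$
where $y^j\in\Omega$, $|\beta_j|\le1$, $q_j\ge0$ and $\sum_{j=0}^Jq_j\le1$.

(B2) *Dense case.* We have $f(x)=c^\top x+x^\top Qx$ with $0\preceq Q\preceq I$.

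Let $0<\varepsilon\le1/4$. We call $x$ an *$\varepsilon$-solution* if $0\le x(y)\le1$ on all of $\Omega$, every other constraint is violated by at most $\varepsilon$, and $f(x)\le f^*+\varepsilon$.

### 2.2 Local Polynomials

Choose a power of two $M=\Theta(m)$ that exceeds a sufficiently large constant. Cut each face of $[-1,1]^{d+1}$ into $M^d$ equal cubes and project them radially onto $\Omega$. We call the images *cells*. For $d=2$ this is the grid used in [27].

Let $L$ be an integer, to be fixed below. We write "poly" for any quantity bounded by a fixed power of $(n+p)L$.

In each cell take the $L^d$ tensor Chebyshev points, in the coordinates of the face. On $[-1,1]$, Fejér's rule on the $L$ Chebyshev points is exact for degree less than $L$, and its weights are at least $2/(L(L+1))$. Take the product rule on each cell and multiply by the density of the measure on $\Omega$. This gives points $y_a$ and weights $w_a\ge1/\mathrm{poly}$.

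Let $E$ be the matrix with rows $\sqrt{w_a}\,\psi(y_a)^\top$. For a vector $u=(u_a)$, let $\mathcal Iu$ be the cellwise polynomial interpolant of the values $u_a/\sqrt{w_a}$, again in the coordinates of the faces.

**Lemma 1** *There is $\delta=2^{-L}\mathrm{poly}$ such that, for all $x$ and $u$,*
$$\|\mathcal IEx-x\|_\infty\le\delta\|x\|,\qquad\|E^\top E-I\|\le\delta,\qquad\|\mathcal Iu\|_\infty\le\mathrm{poly}\cdot\|u\|.$$

*Proof* Parametrize a face by $y(t)=(1,t)/\sqrt{1+t^\top t}$. Consider the complex polydisc of radius $4/M$ about the center of a cell. There $y(t)$ is holomorphic, $y^\top y=1$ and $\operatorname{Im}y=O(1/M)$. Hence $y=y'\cosh\tau+iy''\sinh\tau$, with real orthonormal $y',y''$ and $\tau=O(1/M)$. On the great circle through $y'$ and $y''$, the function $x$ is a trigonometric polynomial of degree at most $m$. Thus
$$|x(y(t))|\le e^{m|\tau|}\|x\|_\infty=O(\|x\|_\infty).$$

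By Cauchy's estimates, the Taylor polynomial of degree $L-1$ approximates $x(y(t))$ on the cell within $O(2^{-L}\|x\|_\infty)$. Interpolation reproduces this polynomial and has Lebesgue constant $O(L^d)$. This gives the first inequality. The Lebesgue constant and the bound on $w_a$ give the third.

The same Taylor estimate applies to the product of $x^2$ and the density. The quadrature rule has positive weights and integrates the Taylor polynomial exactly. Hence $\big|\|Ex\|^2-\|x\|^2\big|=O(2^{-L}\|x\|_\infty^2)$, which gives the second inequality. □

### 2.3 A Quadratic Program over a Product of Small Sets

We use the variables $z=(u,\nu,\sigma)$, with one scalar $\nu_i$ for each cell and with $\sigma\in\mathbb R^p$. Let $K$ be the set of all $z$ such that $\sigma\in[0,2]^p$ and, for each cell $i$:

- $0\le\mathcal Iu\le1$ on the closed cell;
- $0\le\nu_i\le4$;
- $\mathcal Iu$ violates no mask constraint by more than $\nu_i$ on the cell.

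Then $K=K_1\times\dots\times K_N$, with one *block* of variables for each cell. In case (B1) we attach $\sigma$ to the first block. In case (B2) each entry of $\sigma$ is a further block. So $N=\Theta(n+p)$, and each block has dimension at most $r=O(L^d)$.

Each $K_i$ is a convex body. It contains a ball of radius $1/\mathrm{poly}$ about the point given by $\mathcal Iu=1/2$, $\nu_i=3$ and $\sigma_j=1$. Non-membership in $K_i$ is an existential sentence with $O(1)$ polynomials of degree $O(L)$ in $O(1)$ variables. Such a sentence can be decided in $L^{O(1)}$ operations [29].

In case (B2) let $f_0(u)=f(E^\top u)$. In case (B1) assign each $y^j$ to a cell containing it, and let
$$f_0(u)=(Ec)^\top u+q_0\|u\|^2+\sum_jq_j\big(\mathcal Iu(y^j)-\beta_j\big)^2 .$$
In both cases Lemma 1 gives, for $\delta\le1$,
$$|f_0(u)-f(x)|\le\mathrm{poly}\cdot(\|u-Ex\|+\delta)\qquad\text{if }\|u\|,\|x\|\le2.\tag{3}$$
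Define
$$F(z)=f_0(u)+\chi\Big[u^\top(I-EE^\top)u+\|BE^\top u+\sigma-b\|^2+\|\nu\|^2\Big].\tag{4}$$

We take $\chi=((n+p)L)^{C_1}/\varepsilon^2$, and let $L$ be the least positive integer with $2^L\ge((n+p)L/\varepsilon)^{C_2}$. Here $C_1$ is a large constant, and $C_2$ is large compared with $C_1$. Then $L=O(\log((n+p)/\varepsilon))$, and every quantity below of the form $\chi2^{-L}\mathrm{poly}$ is at most $\varepsilon$.

**Proposition 1** *Under Assumptions A and B, let $z\in K$ satisfy $F(z)\le\min_KF+3\varepsilon$, and put $x=E^\top u$. Then the polynomial $(x+\varepsilon)/(1+2\varepsilon)$ is an $O(\varepsilon)$-solution of (2).*

*Proof* Let $x^*$ solve (2), and put $x^\circ=(1-2\delta)x^*+\delta$. By Lemma 1, the point with $u=Ex^\circ$, $\nu_i=2\delta$ and $\sigma=b-Bx^*$ lies in $K$. At this point $F\le f^*+\chi\delta\,\mathrm{poly}\le f^*+\varepsilon$. Hence $F(z)\le f^*+4\varepsilon$.

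On $K$ we have $\|u\|^2\le\sum_aw_a\le1+\delta$. Thus $\|x\|\le2$ and $f_0(u)\ge-2$. Since $f^*=O(1)$, the bracket in (4) is at most $O(1/\chi)$ at $z$. Its first term is at least $-2\delta$, and
$$\|u-Ex\|^2=u^\top(I-EE^\top)u+x^\top(E^\top E-I)x .$$
Therefore $\|u-Ex\|$, $\|Bx+\sigma-b\|$ and $\|\nu\|$ are all $O(\chi^{-1/2})$.

By Lemma 1 and the choice of $C_1$, we obtain $\|x-\mathcal Iu\|_\infty\le\varepsilon$. So $-\varepsilon\le x\le1+\varepsilon$ on $\Omega$, and $x$ violates the other constraints by $O(\varepsilon)$. By (3),
$$f(x)\le f_0(u)+\varepsilon\le F(z)+2\chi\delta+\varepsilon\le f^*+O(\varepsilon).$$
The final rescaling puts all values in $[0,1]$ and changes $x$ by $O(\varepsilon)$ in the maximum norm. □

### 2.4 Low-Rank Coupling

Let $P=EE^\top$. Its entries are $\sqrt{w_aw_{a'}}\,\psi(y_a)^\top\psi(y_{a'})$. We recall two standard facts on spherical harmonics [9].

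First, let $Z_\ell(y^\top y')$ be the reproducing kernel of the harmonics of degree $\ell$. The Christoffel–Darboux formula for Gegenbauer polynomials gives
$$\psi(y)^\top\psi(y')=\sum_{\ell\le m}Z_\ell(y^\top y')=\frac{c_mZ_m(y^\top y')-c'_mZ_{m+1}(y^\top y')}{1-y^\top y'},\tag{5}$$
with explicit constants $c_m,c'_m=O(1)$.

Second, $Z_\ell(y^\top y')=\sum_YY(y)Y(y')$ for any orthonormal basis of the harmonics of degree $\ell$. In the standard basis with pole $y_0\in\Omega$, each $Y$ is a Gegenbauer polynomial in $y_0^\top y$ times a homogeneous harmonic polynomial on $y_0^\perp$. The degree of the latter factor is the *order* of $Y$. For each $\ell$, only $O(j^{d-1})$ basis elements have order less than $j$.

**Lemma 2** *Any $k$ prescribed values of the kernel (5), or of standard harmonics of degree at most $m+1$ with arbitrary poles, can be computed in $\tilde O(k+n^{2-1/d})$ operations. The map that evaluates $x$ at $\tilde O(n)$ given points, and its transpose, can be applied in $\tilde O(n^{2-1/d})$ operations.*

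*Proof* A univariate polynomial of degree $O(m)$ can be evaluated at $k$ points in $\tilde O(m+k)$ operations [5]. This covers the kernel. For $d=1$ it also covers $x$, which is the real part of a polynomial in $y_1+iy_2$. Single harmonics on the circle are found by repeated squaring.

For $d\ge2$, a standard harmonic is a product of $O(1)$ powers and Gegenbauer polynomials. The latter come from a list of $O(m^2)$ polynomials, whose coefficients cost $O(m^3)=O(n^{2-1/d})$ operations. Evaluate each member of the list at all of its required arguments at once.

To evaluate $x$, group the basis by the factor on $y_0^\perp$. There are $O(m^{d-1})$ groups. Each group gives one univariate polynomial, which costs $O(m^2)$ operations to assemble and $\tilde O(n)$ to evaluate. The transposed map has the same cost, by the transposition principle [5]. □

For the rest of this subsection assume (B1), so that blocks correspond to cells. Arrange the cells as the leaves of a binary tree. The top $O(1)$ levels separate the faces, and the remaining levels bisect the coordinates cyclically. We identify a node $v$ with the set of its cells, of which there are $N_v$. Its complement is $v^c$, and its children are $v'$ and $v''$. Subscripts denote the corresponding submatrices and subvectors.

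**Lemma 3** *For each node $v$ other than the root, there are matrices $W_v,V_v$ with $\tilde O(N_v^{1-1/d})$ columns such that*
$$\|P_{v,v^c}-W_vV_v^\top\|\le2^{-L}\mathrm{poly}.$$
*All the $W_v$, together with the rows of each $V_v$ that belong to the sibling of $v$, can be computed in $\tilde O(n^{2-1/d})$ operations.*

*Proof* Call a dyadic cube of cells in $v$ *separated* if its distance from $v^c$ is at least five times its diameter. Partition $v$ into maximal separated cubes and leftover cells. The node $v$ is a box of bounded aspect ratio or a union of faces. A maximal separated cube with side $k$ cells lies within $O(k)$ cells of the boundary of that box, or of its face. So there are $O((N_v^{1/d}/k)^{d-1})$ such cubes. Likewise, there are $O(N_v^{1-1/d})$ leftover cells. We represent the rows of the leftover cells exactly, by unit vectors in $W_v$.

Fix a separated cube with side $k$ cells and center $y_0$. Let $y$ lie in the cube, and let $y'$ lie in $v^c$. Put
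$$\zeta=\frac{(y-y_0)^\top y'}{1-y_0^\top y'}=1-\frac{\|y-y'\|^2}{\|y_0-y'\|^2}.$$
Separation gives $|\zeta|\le1/2$ and $1-y_0^\top y'\ge1/\mathrm{poly}$. Hence
$$\frac1{1-y^\top y'}=\frac1{1-y_0^\top y'}\sum_{j<L}\zeta^j+O(2^{-L}\mathrm{poly}).$$
Expanding in monomials of $y-y_0$ writes the main term as a sum of $O(L^{d+1})$ products of a function of $y$ and a function of $y'$.

Next, expand the numerator of (5) in the standard bases with pole $y_0$. Along a great circle through $y_0$, an element $Y$ of order $j$ is a trigonometric polynomial of degree at most $m+1$. It vanishes at $y_0$ to order at least $j$. Let $\vartheta=O(k/M)$ be the angular radius of the cube. Bernstein's inequality and Taylor's formula give
$$|Y(y)|\le\frac{((m+1)\vartheta)^j}{j!}\|Y\|_\infty\le2^{-L}\|Y\|_\infty\qquad\text{if }j\ge L+6(m+1)\vartheta .$$
We discard these elements. Only $\tilde O(k^{d-1})$ remain.

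Multiplying the two expansions represents the rows of the cube by $\tilde O(k^{d-1})$ columns, with entrywise error $2^{-L}\mathrm{poly}$. Summing over the cubes and the $O(\log M)$ values of $k$ proves the first claim.

The number of required entries is $\sum_v\tilde O(N_v^{2-1/d})=\tilde O(n^{2-1/d})$. Lemma 2 now gives the cost. □

For fast linear algebra the factors must be nested. We say that a symmetric matrix $A$ is in *tree form* if we are given its diagonal blocks $A_{ii}$ and, at each inner node, matrices $R_v,C_v$ such that
$$U_v=\operatorname{diag}(U_{v'},U_{v''})R_v,\qquad A_{v'v''}=U_{v'}C_vU_{v''}^\top.\tag{6}$$
Here $U_i=I$ at the leaves, and the other $U_v$ are not stored. Let $\tau_v$ be the number of columns of $U_v$, with $\tau_v=0$ at the root.

From now on we use the fact that products, inverses and orthonormal bases of column spaces of $k\times k$ matrices cost $O(k^{5/2})$ operations [5].

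**Theorem 1** *Under Assumptions A and (B1), one can compute in $\tilde O(n^{\mathsf e(d)}+J)$ operations the linear part of $F$ and a matrix $A\succeq0$ in tree form such that*
$$\tau_v=\tilde O(N_v^{1-1/d}),\qquad\|A-\nabla^2F\|\le\chi2^{-L}\mathrm{poly}.$$

*Proof* Let $A^0=\nabla^2F/(2\chi)$. Each data point contributes to one diagonal block only. So, by Lemma 2, the diagonal blocks and the linear part cost $\tilde O(n^{2-1/d}+J)$ operations.

Outside the diagonal blocks, $A^0$ equals $-P$, padded with zeros, plus an explicit matrix of rank $p=O(1)$. Append $p$ columns to the factors of Lemma 3. Then
$$\|A^0_{v,v^c}-W_vV_v^\top\|\le\delta_1=2^{-L}\mathrm{poly}.$$

We now work upwards in the tree. Put $\bar U=\operatorname{diag}(U_{v'},U_{v''})$. Below the root, let the columns of $R_v$ be an orthonormal basis of the range of $\bar U^\top W_v$. At every inner node, let
$$C_v=(U_{v'}^\top W_{v'})(U_{v''}^\top V)^\top,$$
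where $V$ consists of the rows of $V_{v'}$ in $v''$. All $U_v$ have orthonormal columns.

Put $\epsilon_v=\|(I-U_vU_v^\top)A^0_{v,v^c}\|$, which is zero at the leaves. The columns of $\bar U\bar U^\top W_v$ lie in the range of $U_v$. Therefore
$$\epsilon_v\le\|A^0_{v,v^c}-\bar U\bar U^\top W_vV_v^\top\|\le\epsilon_{v'}+\epsilon_{v''}+\delta_1,$$
and so $\epsilon_v\le N\delta_1$. The block $U_{v'}C_vU_{v''}^\top$ differs from $A^0_{v'v''}$ by at most $\epsilon_{v'}+\epsilon_{v''}+\delta_1$. We thus have a matrix in tree form within $2^{-L}\mathrm{poly}$ of $A^0$. Since $A^0\succeq-\delta I$, adding $2^{-L}\mathrm{poly}\cdot I$ makes it positive semi-definite. Multiplying by $2\chi$ gives $A$.

The products with $U^\top$ are computed by applying the matrices $R^\top$ up the subtree. When we process $v$, a descendant $w$ costs $\tilde O(N_v^{1-1/d}N_w^{(3/2)(1-1/d)})$ operations. Summing over $v$ and $w$ gives $\tilde O(n^{2-1/d}+n^{(5/2)(1-1/d)})$, which also covers the computation of $R_v$ and $C_v$. Both exponents are at most $\mathsf e(d)$. □

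## 3 Interior Point Algorithms

It remains to solve
$$\min\{\tfrac12z^\top Az+\tilde c^\top z: z\in K_1\times\dots\times K_N\},\qquad A\succeq0.\tag{7}$$
Choose $R\ge2$, with $\log R=\tilde O(1)$, such that $\|A\|,\|\tilde c\|\le R$, each $K_i$ lies in the ball of radius $R$ about $0$, and each $K_i$ contains a known ball of radius $1/R$.

### 3.1 Barriers for the Blocks

Let
$$\Lambda_i(\theta)=\log\int_{K_i}e^{\theta^\top z}\,dz,\qquad\Sigma_i(\theta)=\nabla^2\Lambda_i(\theta).$$
The convex conjugate of $\Lambda_i$ is a self-concordant barrier for $K_i$ with parameter at most $r$ [4, 7]. We drop the index and list the standard consequences [24], with $\Sigma=\Sigma(\theta)$.

(F1) If $\varrho=\|h\|_\Sigma\le1/2$, then $\Sigma(\theta+h)$ lies between $(1\pm O(\varrho))\Sigma$, and
$$\|\nabla\Lambda(\theta+h)-\nabla\Lambda(\theta)-\Sigma h\|_{\Sigma^{-1}}=O(\varrho^2).$$

(F2) If $\|z-\nabla\Lambda(\theta)\|_{\Sigma^{-1}}<1$, then $z\in K_i$.

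(F3) We have $\|\theta\|_\Sigma\le\sqrt r$, and $\theta^\top(z-\nabla\Lambda(\theta))\le r$ for all $z\in K_i$.

The vector $\nabla\Lambda(\theta)$ and the matrix $\Sigma$ are the mean and covariance of the density proportional to $e^{\theta^\top z}$ on $K_i$. We call $(\hat z,\hat\Sigma)$ an *$\eta$-estimate at $\theta$* if
$$\|\hat z-\nabla\Lambda(\theta)\|_{\Sigma^{-1}}\le\eta,\qquad(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma .$$

By [16, 21], one can sample this density within total variation distance $\delta'$. The number of membership tests and operations is polynomial in $r$, $\log R$, $\log(2+\|\theta\|)$ and $1/\delta'$.

Isotropic log-concave densities have bounded fourth moments. So a number of samples polynomial in $r/\eta$ gives an $(\eta/10)$-estimate with probability at least $3/4$. Repeat this $k$ times, and select an estimate that is close to a majority of the others. The result is an $\eta$-estimate, except with probability exponentially small in $k$.

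Consequently, when $1/\eta$ and $\log(2+\|\theta\|)$ are $\tilde O(1)$, an estimate costs $\tilde O(1)$ operations, with failure probability any fixed power of $\varepsilon/N$. The next algorithm needs no higher precision than this.

### 3.2 The Basic Path-Following Algorithm

Let $\kappa>0$ be a small absolute constant. Put
$$\lambda=\frac{\ln(8N^2)}\kappa,\qquad\eta=\frac\kappa\lambda\le\kappa^2,\qquad\xi=\frac{\kappa^2\eta}{\sqrt{rN}},$$
and let $T$ be the power of two in $[\sqrt N,2\sqrt N)$.

The algorithm maintains $z$, the gradient $s=Az+\tilde c$, and a parameter $t$. It runs in phases of $T$ steps. We write $\bar t$ for the value of $t$ at the start of the phase.

To *refresh* block $i$, we record $(\bar z_i,\bar s_i)=(z_i,s_i)$, compute an $\eta$-estimate $(\hat z_i,\hat\Sigma_i)$ at $-\bar t\bar s_i$, and set
$$\hat\mu_i=\bar z_i-\hat z_i,\quad\hat\varphi_i=\exp\big(\lambda\|\hat\mu_i\|_{\hat\Sigma_i^{-1}}\big),\quad D_i=(\bar t\hat\Sigma_i)^{-1},\quad g_i=-\hat\varphi_iD_i\hat\mu_i .$$
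These data stay fixed until the next refresh of the block. So does the norm
$$|(h,h')|_i^2=\|h\|^2_{\hat\Sigma_i^{-1}}+\bar t^{\,2}\|h'\|^2_{\hat\Sigma_i}.$$
Let $D=\operatorname{diag}(D_i)$.

**Algorithm 1** (Path Following with Estimated Barriers)

*Step 0* Let $t=\eta/(2R^3\sqrt N)$. Let $z_i$ be the mean in an $\eta$-estimate at $0$, and let $s=Az+\tilde c$.

*Step 1* If $t\ge2rN/\varepsilon$, stop. Otherwise let $\bar t=t$ and $k=0$, and refresh every block.

*Step 2* Let $\alpha=\eta/\|\hat\varphi\|$ and
$$\Delta z=\alpha(D+A)^{-1}g,\qquad\Delta s=A\Delta z=\alpha g-D\Delta z.\tag{8}$$
Replace $(z,s,t,k)$ by $(z+\Delta z,\ s+\Delta s,\ (1+\xi)t,\ k+1)$.

*Step 3* If $k=T$, go to Step 1. Otherwise refresh enough blocks to ensure
$$|(z_i-\bar z_i,\ s_i-\bar s_i)|_i\le\eta\quad\text{for all }i,\tag{9}$$
and go to Step 2.

Write $\rho_i=|(\Delta z_i,\Delta s_i)|_i$ for the length of a step in block $i$.

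**Theorem 2** *If all estimates are correct, then Algorithm 1 keeps $z\in K$, and every step satisfies $\|\rho\|\le\eta$. It stops after $\tilde O(1)$ phases, at a point whose value in (7) is within $\varepsilon$ of the optimum.*

*Proof* Put $\theta_i=-ts_i$ and
$$\mu_i=z_i-\nabla\Lambda_i(\theta_i),\qquad\gamma_i=\|\mu_i\|_{\Sigma_i(\theta_i)^{-1}},\qquad\varphi_i=e^{\lambda\gamma_i},\qquad\Phi=\sum_i\varphi_i .$$
We prove by induction that $\Phi\le8N^2$. This implies $\gamma_i\le\kappa$, and hence $z\in K$ by (F2). The constants in $O(\cdot)$ below do not depend on $\kappa$.

Initially $\|\theta_i\|_{\Sigma_i(0)}\le\eta$. So $\gamma_i=O(\eta)$ and $\Phi\le2N$.

Now consider a step, and mark new values by a prime. Within a phase we have $\bar t\le t\le t'\le(1+\eta/\sqrt r)\bar t$. With $\bar\theta_i=-\bar t\bar s_i$,
$$\theta_i-\bar\theta_i=(t/\bar t-1)\bar\theta_i-t(s_i-\bar s_i).$$
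By (F3) and (9), this vector has $\Sigma_i(\bar\theta_i)$-norm $O(\eta)$. Write $\Sigma_i=\Sigma_i(\theta_i)$. By (F1) and (9), $\hat\Sigma_i$ lies between $(1\pm O(\eta))\Sigma_i$, and $\|\mu_i-\hat\mu_i\|_{\Sigma_i^{-1}}=O(\eta)$. Since $\lambda\eta=\kappa$, it follows that
$$\|\hat\mu_i\|_{\hat\Sigma_i^{-1}}\le2\kappa,\qquad\tfrac12\le\hat\varphi_i/\varphi_i\le2 .$$

Let $h_i=\alpha\hat\varphi_i$. Then $\|h\|=\eta$ and $h_i\ge\eta\varphi_i/(4\|\varphi\|)$. Equation (8) says that
$$\Delta z_i+\bar t\hat\Sigma_i\Delta s_i=-h_i\hat\mu_i.\tag{10}$$
Take squared $\hat\Sigma_i^{-1}$-norms and sum over $i$. This gives
$$\|\rho\|^2+2\bar t\,\Delta z^\top A\Delta z\le4\kappa^2\eta^2,$$
so $\|\rho\|\le2\kappa\eta$.

Next, $\theta_i'-\theta_i=\xi\theta_i-t'\Delta s_i$ has $\Sigma_i$-norm $O(\rho_i+\xi\sqrt r)$. By (F1), (F3) and (10),
$$\|\mu_i'-(1-h_i)\mu_i\|_{\Sigma_i^{-1}}=O(\eta h_i+\eta\rho_i+\rho_i^2+\xi\sqrt r).$$
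Passing to the norm at $\theta_i'$ costs a factor $1+O(\rho_i+\xi\sqrt r)$. Hence
$$\gamma_i'\le\gamma_i-h_i\gamma_i+e_i,\qquad0\le e_i=O(\eta h_i+\kappa\rho_i+\xi\sqrt r).$$
In particular, the vector $(e_i)$ has norm $O(\kappa^2\eta)$. We have $\exp(-a+b)\le1-a/2+2b$ for $a,b\in[0,1]$. With the Cauchy–Schwarz inequality, this gives
$$\Phi'\le\Phi-\frac{\lambda\eta}{8\|\varphi\|}\sum_i\varphi_i^2\gamma_i+O(\kappa^2)\lambda\eta\|\varphi\|.\tag{11}$$

If $\Phi\le4N^2$, then (11) gives $\Phi'\le2\Phi\le8N^2$. Otherwise $\|\varphi\|^2\ge16N^3$, while the blocks with $\gamma_i<\kappa/2$ contribute at most $8N^3$ to $\|\varphi\|^2$. Then $\sum_i\varphi_i^2\gamma_i\ge\kappa\|\varphi\|^2/4$, and (11) gives $\Phi'\le\Phi$ for small $\kappa$. This completes the induction.

Each phase increases $\ln t$ by at least $\kappa^2\eta/(2\sqrt r)$, so there are $\tilde O(1)$ phases. Let $z^*$ solve (7). By convexity and (F3), the final objective gap is at most
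$$s^\top(z-z^*)=\frac1t\sum_i\theta_i^\top(z_i^*-z_i)\le\frac1t\sum_i(r+\sqrt r\,\gamma_i)\le\varepsilon .$$
□

### 3.3 Linear Algebra on the Tree

Let $A$ be in tree form. Put $\bar\tau_v=\tau_v+\tau_{v'}+\tau_{v''}$ at inner nodes, $\bar\tau_i=r$ at leaves, and $\Xi=\sum_v\bar\tau_v^2$. By (6), a product of $A$ with a vector costs $O(\Xi)$ operations, using one upward and one downward pass.

Let $H=D+A$. Its principal submatrices $H_v$ are positive definite. Define
$$G_v=U_v^\top H_v^{-1}U_v,\qquad\zeta_v=U_v^\top H_v^{-1}g_v .$$
At an inner node put
$$\bar G=\begin{pmatrix}G_{v'}&0\\0&G_{v''}\end{pmatrix},\quad\bar C=\begin{pmatrix}0&C_v\\C_v^\top&0\end{pmatrix},\quad\bar\zeta=\begin{pmatrix}\zeta_{v'}\\\zeta_{v''}\end{pmatrix},\quad X_v=(I+\bar G\bar C)^{-1}.$$
Let $\bar H=\operatorname{diag}(H_{v'},H_{v''})$, and let $\bar U$ be as before. Then $H_v=\bar H+\bar U\bar C\bar U^\top$. The inverse $X_v$ exists because $\det(I+\bar G\bar C)=\det H_v/\det\bar H$. Also $\bar U^\top H_v^{-1}=X_v\bar U^\top\bar H^{-1}$, so
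$$G_v=R_v^\top X_v\bar GR_v,\qquad\zeta_v=R_v^\top X_v\bar\zeta.\tag{12}$$

Suppose that $h$ solves $H_vh=\alpha g_v-U_v\pi_v$ for some vector $\pi_v$. Then $\bar U^\top h=X_v(\alpha\bar\zeta-\bar GR_v\pi_v)$. So the restrictions of $h$ solve the corresponding equations at the children, with
$$\begin{pmatrix}\pi_{v'}\\\pi_{v''}\end{pmatrix}=R_v\pi_v+\bar CX_v(\alpha\bar\zeta-\bar GR_v\pi_v).\tag{13}$$

**Lemma 4** *Given all $G_v$ and $X_v$, the step (8) costs $\tilde O(\Xi)$ operations. If $k\ge1$ blocks of $D$ change, then all $G_v$ and $X_v$ can be updated in $\tilde O(\Xi\sqrt k)$ operations.*

*Proof* Compute the $\zeta_v$ upwards by (12) and the $\pi_v$ downwards by (13). Then solve at the leaves. This proves the first claim.

For the second claim, we pass the change of $G_v$ upwards in factored form, with at most $r$ columns for each changed leaf below $v$. Suppose that $\bar G$ changes by $YZ^\top$, where $Y$ and $Z$ have $q$ columns.

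If $q\le\bar\tau_v$, compute the new matrix $X_v^{\rm new}$ by the Woodbury formula. Since $X_v\bar G=\bar GX_v^\top$, the matrix $X_v\bar G$ changes by $X_v^{\rm new}YZ^\top X_v^\top$. Thus $G_v$ changes by
$$(R_v^\top X_v^{\rm new}Y)(R_v^\top X_vZ)^\top,$$
whose factors again have $q$ columns. Cutting all matrices into $q\times q$ pieces gives the cost $O(\bar\tau_v^2\sqrt q)$.

If $q>\bar\tau_v$, recompute $X_v$ and $G_v$ in $O(\bar\tau_v^{5/2})$ operations. Pass on the change of $G_v$ and the identity matrix as the two factors.

In both cases $q\le rk$. Summing over $v$ completes the proof. □

### 3.4 A Dyadic Refresh Rule

Let $2^{\ell(k)}$ be the largest power of two dividing $k$. We use the following rule, in the manner of [11, 19]. After step $k$ of a phase, refresh block $i$ if, for some $\ell\le\ell(k)$, the sum of $\rho_i$ over the last $2^\ell$ steps is at least $\eta/(2\log_2(2T))$.

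The steps since the last refresh of a block split into at most $2\log_2(2T)$ dyadic intervals. None of these intervals triggered a refresh, so (9) holds.

By Theorem 2, a sum of $2^\ell$ consecutive vectors $\rho$ has norm at most $2^\ell\eta$. Hence the rule refreshes $\tilde O(4^{\ell(k)})$ blocks after step $k$, and $\tilde O(N)$ blocks in a phase. With prefix sums, testing the rule costs $\tilde O(N)$ operations per step.

**Proposition 2** *Suppose that all estimates are correct. With the dyadic rule, Algorithm 1 takes $\tilde O(\Xi\sqrt N)$ operations if $A$ is in tree form. For arbitrary $A\succeq0$ it takes $\tilde O(N^{\max\{\omega,2.3\}+o(1)})$ operations.*

*Proof* It suffices to treat one phase. In tree form, the initial computation of all $G_v$ and $X_v$ costs $\tilde O(\Xi\sqrt N)$. By Lemma 4, step $k$ and its refreshes cost $\tilde O(\Xi2^{\ell(k)})$. Since $\sum_{k\le T}2^{\ell(k)}=\tilde O(T)$, the first claim follows.

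For arbitrary $A$ we delay the updates, as in [8]. Let $T_0$ be the least power of two with $T_0\ge N^{1/4}$. Call the multiples of $T_0$ *checkpoints*, and store $H^{-1}$ and $H^{-1}g$ as they were at the last checkpoint. Between two checkpoints, only $\tilde O(\sqrt N)$ blocks of $D$ and $g$ change. The Woodbury formula therefore gives each step in $\tilde O(N^{3/2})$ operations, or $\tilde O(N^2)$ per phase.

Let $\omega(a)$ be the exponent for multiplying an $N\times N^a$ matrix by an $N^a\times N$ matrix. At a checkpoint $k$ with $0<k<T$, write $4^{\ell(k)}=N^a$, where $1/2\le a\le1$. The update of the stored inverse has rank $\tilde O(N^a)$ and costs $\tilde O(N^{\omega(a)+o(1)})$. There are $O(N^{(1-a)/2})$ checkpoints with this value of $a$.

The function $\omega(a)+(1-a)/2$ is convex [20]. It equals $\omega$ at $a=1$. It is less than $2.3$ at $a=1/2$, because $\omega(1/2)<2.047$ [17]. The initial inversion obeys the same bound. □

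### 3.5 Another Refresh Rule

For $d=1$, writing down every step would already cost about $N^{3/2}$ operations. We therefore store the steps implicitly. The idea comes from [11]. Here small Gram matrices take the place of the random sketches used there.

**Proposition 3** *Suppose that all estimates are correct, and that $A$ is in tree form with height $O(\log N)$ and all $\tau_v=\tilde O(1)$. Then Algorithm 1 can be carried out in $\tilde O(N)$ operations.*

*Proof* A *message* at a node $v$ is a pair $(\alpha,\pi)\in\mathbb R\times\mathbb R^{\tau_v}$. It stands for the following displacement of $(z_v,s_v)$:
$$(h,\ \alpha g_v-D_vh),\qquad h=H_v^{-1}(\alpha g_v-U_v\pi).$$
This displacement is linear in the message, and it depends only on the data of the blocks in $v$. The *size* of the message is the norm $(\sum_{i\in v}|\cdot|_i^2)^{1/2}$ of its displacement.

By (13), a message at an inner node splits linearly into messages at the two children that represent the same displacement. The squared size is a quadratic form in the message. Its Gram matrix can therefore be computed from those of the children in $\tilde O(1)$ operations.

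Each node stores $G_v$, $X_v$, $\zeta_v$, its Gram matrix and one pending message. We maintain the invariant that $(z-\bar z,s-\bar s)$ is the sum of the pending displacements. Step 2 merely adds $\alpha$ to the message at the root. To *push* an inner node, we split its message, add the parts to the messages of its children, and set its own message to zero. To push a leaf, we add its displacement to $(\bar z_i,\bar s_i)$ and set its message to zero.

Let $\operatorname{ht}(v)$ be the height of $v$, and let $\eta'=\eta/(1+\operatorname{ht}(\mathrm{root}))$. In Step 3, while some message has size at least $\eta'$, we push its node. If this node is a leaf $i$, we then do the following.

1. Push all nodes on the path from the root to $i$, from the top down. Now $(\bar z_i,\bar s_i)=(z_i,s_i)$.
2. Refresh block $i$.
3. Update $\|\hat\varphi\|$, and recompute the stored data on the path.

At the moment of the refresh, all messages on the path are zero. The other messages do not depend on block $i$. So the refresh preserves the invariant and all sizes. When the loop ends, (9) holds by the triangle inequality. Each pass through the loop costs $\tilde O(1)$ operations, because only the messages that changed need to be tested again.

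To count the passes, let
$$\Psi=\sum_v(1+\operatorname{ht}(v))\sqrt{N_v}\cdot(\text{size of the message at }v).$$
If a message of size $a$ splits into messages of sizes $a'$ and $a''$, then $a'^2+a''^2=a^2$. Hence
$$\sqrt{N_{v'}}\,a'+\sqrt{N_{v''}}\,a''\le\sqrt{N_v}\,a .$$
So pushing a message of size $a$ lowers $\Psi$ by at least $a$, and each pass lowers $\Psi$ by at least $\eta'$.

By Theorem 2, each step raises $\Psi$ by $\tilde O(\eta\sqrt N)$. A phase starts with $\Psi=0$ and has $T<2\sqrt N$ steps. It therefore has $\tilde O(N)$ passes. At the end of the phase we push all nodes from the top down, which recovers $z$ and $s$ in $\tilde O(N)$ operations. □

## 4 Complexity of the Convex Program

**Theorem 3** *Fix $d\ge1$, and let Assumptions A and B hold. There is a randomized algorithm that finds an $\varepsilon$-solution of (2) with probability at least $1-\varepsilon$. The number of operations is*
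$$\tilde O\big(n^{\max\{1,\,5/2-2/d\}}+J\big)\quad\text{in case (B1)},$$
$$\tilde O\big((n+p)^{\max\{\omega,\,2.3\}+o(1)}\big)\quad\text{in case (B2)}.$$

*Proof* In case (B1), take $A$ from Theorem 1. In case (B2), form $E$ by Lemma 2 and compute $A=\nabla^2F+2\chi\delta I$ by matrix multiplication. Let $\tilde c$ be the linear part of $F$. Up to an additive constant, the objective of (7) differs from $F$ on $K$ by at most $\chi2^{-L}\mathrm{poly}\le\varepsilon$.

By Theorem 2 and Proposition 1, Algorithm 1 yields an $O(\varepsilon)$-solution. The product $E^\top u$ is computed by Lemma 2. Dividing $\varepsilon$ by a constant at the start gives an $\varepsilon$-solution.

In case (B1) with $d=1$, the cost follows from Proposition 3. In case (B1) with $d\ge2$, Theorem 1 gives
$$\Xi=\sum_v\tilde O(N_v^{2-2/d})=\tilde O(n^{2-2/d}),$$
and the first part of Proposition 2 applies. Its second part covers case (B2).

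The algorithm uses $\tilde O(N)$ estimates, each with fresh random numbers. A union bound gives the stated probability. If the operation bound is exceeded, some estimate has failed, and we stop. □

We now return to forms.

**Corollary 1** *Let $m$ be even. Suppose that (1) has a solution bounded on the unit sphere by a known number $R_0\ge\max_j|\beta_j|$. Then, with probability at least $1-\varepsilon$, one can compute in $\tilde O(m^3+J)$ operations the coefficients of a nonnegative ternary form whose objective value is within $\varepsilon R_0^2$ of the optimum. For binary forms the same holds with $\tilde O(m+J)$ operations.*

*Proof* Scale so that $R_0=1$. Apply Theorem 3 to the data $(\pm y^j,\beta_j)$, with weights $1/(2J)$. Passing to the even part of a polynomial preserves $0\le x\le1$. By convexity and symmetry, it does not increase the objective. The even polynomials of degree at most $m$ on $\Omega$ are exactly the restrictions of forms of degree $m$. So the even part of the output is the required form. To obtain its monomial coefficients, evaluate it on a tensor grid in an affine chart by Lemma 2, and use fast interpolation [5]. □

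For the projection problem, no bound has to be supplied.

**Corollary 2** *Fix $d$, and let $\|\bar x\|\le1$. With probability at least $1-\varepsilon$, the $L^2$ projection of $\bar x$ onto the cone of nonnegative polynomials of degree at most $m$ on $\Omega$ can be computed within distance $\varepsilon$ in $\tilde O(n^{\mathsf e(d)})$ operations. The same holds for the dual cone, which is the truncated moment cone.*

*Proof* The projection $x^*$ satisfies $\|x^*\|\le1$, so $\|x^*\|_\infty\le\sqrt n$. Every nonnegative $x$ satisfies
$$\|x-x^*\|^2\le\|x-\bar x\|^2-\|x^*-\bar x\|^2 .$$
Scale $x$ by $\sqrt n$, and apply Theorem 3 with $q_0=1/2$, $c=-\bar x/\sqrt n$ and accuracy $\varepsilon^2/(2n)$. By Moreau's decomposition, the projection of $\bar x$ onto the dual cone is $\bar x$ plus the projection of $-\bar x$ onto the primal cone. □

**Remark** Case (B2) covers quadratic programs over $\mathcal S$ with a known bound on a solution: let $Q$, $c$ and $B$ ignore the odd harmonics, and take the even part of the output. Its exponent is below $2.372$ by [2]. It becomes $2.3$ with the bound $\omega\le9/4$ of the recent preprint [25].

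These bounds count operations on real numbers. We have not analyzed bit complexity, and we report no numerical experiments. The powers of the logarithm are large, mainly because of the sampling. The $L^2$ normalization also matters. An objective normalized in the monomial basis can have norm exponential in $m$ in the harmonic basis, and $\varepsilon$ must then be reduced accordingly. We do not know whether the exponent $3/2$ for space tensors is optimal.
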